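# A Short Proof of the Finite-Pool Registration Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified class registration uses a stratified sample of old-class examples to bound how often such examples are reassigned to new classes. The existing proof of its guarantee delegates the difficulty to two outside results: the representation of hypergeometric counts as Bernoulli sums, and Hoeffding's 1956 comparison of Bernoulli sums with the binomial law. We give a complete proof of about one page that assumes neither. Its main step moves the smallest success probability to the mean, and a single double count shows that this move cannot decrease the relevant lower tail. No extremal problem, comparison of shifted binomials, unimodality theorem or majorization is needed. The only tool beyond finite sums and polynomial algebra is Rolle's theorem. The guarantee is obtained under its original hypotheses, at every risk level and confidence level.

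## 1 Introduction

When new classes join a frozen classifier, they can capture examples of old classes. *Certified Conflict Policies for Few-Shot Class Registration* (Anonymous, n.d.) controls this error with a framework called CAPE, which thresholds a conflict score using a binomial confidence bound. Theorem 1 of that paper says that the bound is valid even though the calibration sample is stratified, drawn without replacement, and used to select the threshold. We ask how little is needed to prove this from first principles.

The original proof has three steps. It writes the violation count as a sum of independent Bernoulli variables, compares that sum with a binomial variable, and reduces the selected threshold to a fixed one. The first two steps are citations, and the second is the hard one. We keep this outline and replace the theory behind the second step by a direct calculation.

**Contributions.** **(1)** We prove the binomial comparison in the full range that the theorem requires, using one counting identity and one repeated move on two parameters (§5; Appendix A.2).

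**(2)** We combine it with short forms of the other two steps. The Bernoulli representation comes from differentiating one polynomial, and threshold selection is handled without a grid (Appendices A.1 and A.3). The resulting proof uses no lemma of the original paper and none of the results discussed in §2.

## 2 Related Work

**Binomial comparison.** The tail inequality in Proposition A.3 is due to Hoeffding (1956, Theorem 4). His method, which goes back to Chebyshev, maximizes the tail over all parameter vectors with a given mean. It reduces the maximizer to a shifted binomial law and then determines which such law is extremal. Tang & Tang (2019) survey the subject, and Kleiner (2026) gives a recent account of the reduction. Gleser (1975) obtains a finer comparison through majorization, but only for cutoffs at least two below the mean, whereas the registration theorem assumes a margin of one. We use the two-parameter expansion that underlies these arguments, together with the move to the mean familiar from the textbook proof of the arithmetic–geometric mean inequality. Our argument differs in always moving the smallest parameter, which makes a margin of one sufficient.

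**Adjacent point probabilities.** Darroch (1964) showed that the mode of a Bernoulli sum lies within one of its mean, and Samuels (1965) reproved this and studied successive differences of the point probabilities. Lemma A.2 is a statement of this kind. The counting identity in its proof is equation (6) of Dümbgen & Wellner (2020), which we rederive. They bound its inner sum from below in order to compare Bernoulli sums with Poisson laws. We bound the same sum from above, which gives exactly the inequality our move needs.

**Finite pools and risk control.** The Bernoulli representation of hypergeometric laws is due to Vatutin & Mikhailov (1982); the original proof takes it from Hui & Park (2014). Obtaining such representations from real roots, and real roots from Rolle's theorem, is classical; see Pitman (1997) for background. Mattner & Tasto (2014) use Hoeffding's results to determine when the bounds of Clopper & Pearson (1934) remain valid for unequal success probabilities. Our last step is the crossing argument of Anonymous (n.d.), of the kind used by Bates et al. (2021), restated for nested sets.

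## 3 Problem Setting

Fix an episode. Its calibration frame is a finite set $G$, partitioned into old-class pools $G_j$ of sizes $N_j\ge1$. We condition on the frame, the classifiers, the conflict scorer $s:G\to\mathbb R$, and the quotas $n_j\le N_j$, with $n=\sum_j n_j\ge 1$. The anchor set $C$ is formed by drawing a uniform $n_j$-element subset of each $G_j$, independently across classes.

**Risk contract.** The rows that violate at threshold $\tau$ are

$$V(\tau)=\{x\in G:\ \text{direct insertion routes } x \text{ to a new class, and } s(x)>\tau\}.$$

These sets are nested and do not depend on $C$. The observed violation count and the rate to be certified are

$$K(\tau)=|V(\tau)\cap C|,\qquad \bar p_F(\tau)=\sum_j\frac{n_j}{n}\,\frac{|V(\tau)\cap G_j|}{N_j}.$$

Each row of $G_j$ is sampled with probability $n_j/N_j$, so $\mathbb E K(\tau)=n\bar p_F(\tau)$ for every fixed $\tau$.

## 4 Certified Class Registration

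Fix $\epsilon,\alpha\in(0,1)$. The Clopper–Pearson upper bound for a count $k$ is

$$\mathrm{CP}_u(k,n)=\sup\{p\in[0,1]:\Pr[\mathrm{Bin}(n,p)\le k]>\alpha\}. \tag{1}$$

Write $k_{\max}(n)$ for the largest integer $k\ge0$ with $\mathrm{CP}_u(k,n)\le\epsilon$. If there is no such integer, CAPE issues no certificate, so we assume that one exists.

**Minimum activity.** Suppose direct insertion routes $k_{B2}$ anchors to new classes. CAPE uses the budget $k^\star=\min\{k_{\max}(n),k_{B2}-1\}$ if $k_{B2}>0$, and $k^\star=k_{\max}(n)$ otherwise. It selects a threshold $\hat\tau$ with $K(\hat\tau)\le k^\star$. The proof needs only the consequence

$$K(\hat\tau)\le k_{\max}(n). \tag{2}$$

**Validity.** The original theorem is the following statement for CAPE's threshold, with $\epsilon=0.02$ and $\alpha=0.05$.

**Theorem 1 (Finite-pool registration guarantee).** *In the setting of §3, assume $k_{\max}(n)+1\le n\epsilon$. Every anchor-dependent threshold $\hat\tau$ that satisfies (2) obeys*

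$$\Pr[\bar p_F(\hat\tau)\le\epsilon]\ge1-\alpha .$$

The whole proof is in Appendix A. It treats a fixed threshold first and the selected threshold last.

## 5 Why Move the Smallest Parameter?

Let $S$ be a sum of independent Bernoulli variables with $\mathbb ES\ge k+1$. Take two of its parameters $u<v$, and let $R$ be the sum of the remaining variables. Bringing $u$ and $v$ closer while fixing their sum changes $\Pr[S\le k]$ by a positive multiple of

$$\Pr[R=k]-\Pr[R=k-1].$$

**An arbitrary pair can fail.** Darroch's rule makes this difference nonnegative when $\mathbb ER\ge k$, but removing two variables can lower the mean by almost two. The obstacle is real. For $k=1$, replacing the parameters $(1,0.8,0.2)$ by $(0.9,0.9,0.2)$ lowers the tail from $0.160$ to $0.154$.

**A pair containing the minimum works.** For $R\sim\mathrm{Bin}(m,u)$, the point probabilities increase as long as $k\le(m+1)u=\mathbb ER+u$. Lemma A.2 shows that the condition $k\le \mathbb ER+u$ remains sufficient whenever all parameters of $R$ are at least $u$. If $u$ is the smallest parameter of $S$, that lemma applies, because $\mathbb ER+u=\mathbb ES-v\ge k$. We can therefore move directly to the binomial law, and no competing extremal laws have to be found or compared.

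## 6 Limitations

As in the original theorem, the guarantee concerns the calibration frame of a single registration and does not cover queries outside it. The statements of Lemma A.1 and Proposition A.3 are known. We also claim no priority for the statement of Lemma A.2: our account of the classical papers rests on abstracts and later expositions, and we have not checked the lemma against the full text of Samuels (1965). The contribution is the short derivation of the binomial comparison, and with it of the guarantee.

## 7 Conclusion

The registration guarantee follows from Rolle's theorem, a double count, and finitely many moves of the smallest parameter to the mean. The hypothesis $k_{\max}(n)+1\le n\epsilon$ has a single role: its margin of one pays for removing the larger parameter in each move.

## References

Anonymous. Certified conflict policies for few-shot class registration. Manuscript under double-blind review, n.d.

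Stephen Bates, Anastasios N. Angelopoulos, Lihua Lei, Jitendra Malik, and Michael I. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 68(6):1–34, 2021.

Charles J. Clopper and Egon S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4):404–413, 1934.

J. N. Darroch. On the distribution of the number of successes in independent trials. *The Annals of Mathematical Statistics*, 35(3):1317–1321, 1964.

Lutz Dümbgen and Jon A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. *arXiv:1910.03444*, version of June 2020.

Leon Jay Gleser. On the distribution of the number of successes in independent trials. *The Annals of Probability*, 3(1):182–188, 1975.

Wassily Hoeffding. On the distribution of the number of successes in independent trials. *The Annals of Mathematical Statistics*, 27(3):713–721, 1956.

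Stefen Hui and C. J. Park. The representation of hypergeometric random variables using independent Bernoulli random variables. *Communications in Statistics – Theory and Methods*, 43(19):4103–4108, 2014.

Igor Kleiner. Why distance two is exceptional for Poisson–binomial point probabilities. *arXiv:2610.10664*, 2026.

Lutz Mattner and Christoph Tasto. Confidence intervals for average success probabilities. *arXiv:1403.0229*, 2014.

Jim Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 77(2):279–303, 1997.

S. M. Samuels. On the number of successes in independent trials. *The Annals of Mathematical Statistics*, 36(4):1272–1278, 1965.

Wenpin Tang and Fengmin Tang. The Poisson binomial distribution – old & new. *arXiv:1908.10024*, 2019.

V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27:734–743, 1983. Russian original, 1982.

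## A Proof of the Finite-Pool Guarantee

A *Bernoulli sum* is a sum of finitely many independent $\{0,1\}$-valued variables. Its *parameters* are their success probabilities. We allow the parameters $0$ and $1$, and the empty sum.

### A.1 Sampled counts

**Lemma A.1 (Bernoulli representation).** *For fixed $\tau$, the count $K(\tau)$ has the law of a Bernoulli sum with $n$ terms.*

*Proof.* The pools are sampled independently, so it suffices to treat one. Let $H$ count the violating rows among $m$ drawn from a pool of $N$ rows, and let $x_i\in\{0,1\}$ indicate whether row $i$ violates. By the product rule,

$$\frac{m!}{N!}\,\frac{d^{N-m}}{dt^{N-m}}\prod_{i=1}^N(t-x_i)=\binom Nm^{-1}\sum_{|A|=m}\ \prod_{i\in A}(t-x_i)=\mathbb E\big[(t-1)^H\,t^{m-H}\big].$$

By Rolle's theorem, with roots counted by multiplicity, differentiation preserves the property that all roots lie in $[0,1]$. This monic polynomial therefore equals $\prod_{i=1}^m(t-p_i)$ for some $p_i\in[0,1]$. Dividing by $t^m$ and putting $z=1-1/t$ gives

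$$\mathbb E z^H=\prod_{i=1}^m(1-p_i+p_iz),$$

which is the generating function of a Bernoulli sum with $m$ terms. □

### A.2 Fixed-threshold validity

**Lemma A.2 (Adjacent probabilities).** *Let $u\in[0,1)$, and let $R$ be a Bernoulli sum whose parameters $p_i$ are all at least $u$. For every integer $k\le\mathbb ER+u$,*

$$\Pr[R=k-1]\le\Pr[R=k].$$

*Proof.* We may assume $k\ge1$. Let $w(J)$ be the probability that the set of successes is exactly $J$, and put $d(J)=\sum_{i\notin J}p_i$. If $|J|=k-1$, then $d(J)\ge\mathbb ER-(k-1)\ge1-u>0$. For $i\notin J$ we have $p_i\,w(J)=(1-p_i)\,w(J\cup\{i\})$. Grouping terms by $L=J\cup\{i\}$ gives

$$\Pr[R=k-1]=\sum_{|J|=k-1}\ \sum_{i\notin J}\frac{p_i\,w(J)}{d(J)}=\sum_{|L|=k}w(L)\sum_{i\in L}\frac{1-p_i}{d(L\setminus\{i\})}. \tag{3}$$

In the last inner sum, every denominator is at least the total of the numerators:

$$d(L\setminus\{i\})=\mathbb ER+p_i-\sum_{h\in L}p_h\ \ge\ k-\sum_{h\in L}p_h=\sum_{h\in L}(1-p_h).$$

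That inner sum is thus at most $1$, so (3) is at most $\sum_{|L|=k}w(L)=\Pr[R=k]$. □

**Proposition A.3 (Binomial comparison).** *Let $S$ be a Bernoulli sum with $n$ terms and mean $np$. For every integer $k$ with $k+1\le np$,*

$$\Pr[S\le k]\le\Pr[\mathrm{Bin}(n,p)\le k].$$

*Proof.* If all parameters equal $p$, the two sides coincide. Otherwise, let $u<p$ be the smallest parameter, choose a parameter $v>p$, and let $R$ be the sum of the other $n-2$ variables. Conditioning on $R$ gives

$$\begin{aligned}\Pr[S\le k]&=\Pr[R\le k-2]+(1-uv)\Pr[R=k-1]+(1-u)(1-v)\Pr[R=k]\\&=\Pr[R\le k]-(u+v)\Pr[R=k]+uv\,\big(\Pr[R=k]-\Pr[R=k-1]\big).\end{aligned}$$

Since $\mathbb ER+u=np-v\ge k$, Lemma A.2 shows that the coefficient of $uv$ is nonnegative.

Replace $(u,v)$ by $(p,\,u+v-p)$. Both new parameters lie in $[u,v]$, their sum is unchanged, and their product exceeds $uv$ by $(p-u)(v-p)>0$. Hence the mean stays $np$, the tail $\Pr[S\le k]$ does not decrease, and the number of parameters equal to $p$ increases. After at most $n$ such moves, every parameter equals $p$. □

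### A.3 Proof of Theorem 1

Write $k=k_{\max}(n)$, and call $\tau$ *unsafe* if $\bar p_F(\tau)>\epsilon$. If no threshold is unsafe, there is nothing to prove. Otherwise, choose an unsafe threshold $\tau_0$ for which $|V(\tau_0)|$ is smallest, and put $p=\bar p_F(\tau_0)>\epsilon$. This choice does not depend on the anchors.

The sets $V(\tau)$ are nested, so $V(\tau_0)\subseteq V(\tau)$ for every unsafe $\tau$. Whenever $\hat\tau$ is unsafe, (2) therefore gives $K(\tau_0)\le K(\hat\tau)\le k$.

By Lemma A.1, $K(\tau_0)$ has the law of a Bernoulli sum with $n$ terms, and its mean is $np>n\epsilon\ge k+1$. Proposition A.3 now yields

$$\Pr[\bar p_F(\hat\tau)>\epsilon]\ \le\ \Pr[K(\tau_0)\le k]\ \le\ \Pr[\mathrm{Bin}(n,p)\le k]\ \le\ \alpha .$$

The last inequality follows from the definition (1), because $p>\epsilon\ge\mathrm{CP}_u(k,n)$. □
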